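# Branch-Free Exact Top-K Takes (4+o(1))N Key Compares and Selects when √log N ≪ K ≤ N/log⁷N

Claude

*Autonomous unpublished manuscript*

## Abstract

The first stage of the approximate Top-$K$ algorithm of Samaga et al. (2026) finds the top $K'$ elements of each bucket with $5K'-2$ instructions per element. We ask how far this count can fall for programs that have no branches or data-dependent addressing, and that touch keys only by comparing and selecting them. We prove that: (i) for buckets of length $n$ and $K'=o(\log n)$, the same values and indices can be computed with $4+o(1)$ instructions per element; (ii) if only instructions on keys are counted, $(4+o(1))N$ suffice for the exact top $K$ of $N$ keys whenever $K\le N/\log^7N$; and (iii) for $K'=\omega(\sqrt{\log N})$, every such program with $o(N)$ outputs that always retains the $K'$ largest keys needs $(4-o(1))N$ instructions on keys, even if mask logic is free. The results are asymptotic instruction counts, and we report no timings.

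## 1 Introduction

A Top-$K$ kernel that runs alongside a matrix multiplication can afford only a few vector instructions per score. All lanes execute those instructions together, so the kernel cannot skip work on the many scores that turn out to be small.

Chern et al. (2022) meet this budget by keeping one element per bucket, at three instructions per element. Samaga et al. (2026) keep $K'$ elements per bucket. This gives much better recall for the same number of candidates, but costs $5K'-2$ instructions per element, and that cost limits $K'$ on each device. We call their first stage *the original algorithm*.

We determine how much of this cost is necessary for branch-free compare-and-select programs. *For buckets of length $n$ and $\sqrt{\log n}\ll K'\ll\log n$, the optimal cost is $4+o(1)$ instructions per element. If only instructions on keys are counted, the constant remains 4 up to $K'=n/\log^7n$.*

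**For the upper bounds**, we group keys into rows and copy the promising rows into a few buffers. When $K'=o(\log n)$, one compare and one select per key identify these rows, and two more selects move them. Larger $K'$ calls for a third route for each key. We show that the selects which identify the rows can also provide that route.

**For the lower bound**, which is our main result, we show that a program with $O(N)$ compares and $o(N)$ outputs needs almost $3N$ selects once $K'\gg\sqrt{\log N}$. Counting routes cannot prove this, since about $2N$ selects can deliver any $o(\log N)$ keys whose positions are known. The proof shows that linearly many compares cannot find those positions in time.

## 2 Background

### 2.1 Lane-wise instructions

A vector compare produces one mask bit per lane. A vector select uses that bit to choose between two words. With one bucket per lane, a kernel is a fixed sequence of such instructions applied to one bucket.

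### 2.2 The instruction budget

Samaga et al. (2026, Table 1) estimate how many vector instructions can be hidden behind a 128-dimensional dot product: about 4 on TPUv4, 8 on TPUv5e and H100, and 16 on A100. At $5K'-2$ instructions per element, these budgets allow $K'=1$, $2$ and $3$.

## 3 Problem Setup

The input consists of $N$ distinct real *keys*. A *program* is a fixed sequence of instructions. A *key word* is an input, a constant (possibly $-\infty$), or the result of a select on key words. There are two *key instructions*:

- $\mathrm{compare}(u,v)$ compares two key words and returns a mask bit.
- $\mathrm{select}(b,u,v)$ returns the key word $u$ or $v$ according to the mask $b$.

*Auxiliary instructions* are Boolean operations on masks, and additions, comparisons and selections of integer indices. Unqualified, "compare" and "select" mean key instructions. As in the count $5K'-2$, loads and stores at fixed addresses are free. Logarithms are to base 2.

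**Safety.** A program with $M$ output words is *$K'$-safe* if, on every input, the $K'$ largest keys appear among its outputs. Exact Top-$K$ is the case $K'=M=K$.

**Width.** A non-constant key word is *live* from when it is computed (for an input, first used) until its last use. The *width* is the largest number of words live at once. A program with $m$ selects has width at most $N+m$.

**Objective.** We seek the fewest instructions in a $K'$-safe program with $M=o(N)$ outputs.

## 4 Related Work

Key et al. (2024) independently proposed keeping several elements per bucket. Haepers et al. (2026) chain several bucketing stages and develop a detailed cost model for choosing among such chains. Our lower bound ranges over all programs of Section 3. Recent sampling-based GPU methods (Dziarmaga et al., 2026; Liu et al., 2026) use data-dependent control or addressing and fall outside this model.

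Comparator networks need $(N-K)\lceil\log(K+1)\rceil$ comparators for exact Top-$K$ (Alekseyev, 1969). Asharov, Lin and Shi (2021) and Lin and Shi (2022) avoid the logarithmic factor by separating comparisons from data movement. They obtain selection and compaction circuits of essentially linear size. These are the closest theoretical results we know, and they do not determine a leading constant.

Several of our tools are borrowed. Filtering rows by their maxima is the delegate method of Gaihre et al. (2021). Routing through sparse expanders goes back to Pinsker (1973), and assignment by peeling is standard in hashing (Majewski et al., 1996). Restoring expansion by removing a maximal poorly expanding set follows Feldman, Friedman and Pippenger (1988). We recall the idea of treating inputs of fan-out two as graph edges, and then applying the Moore bound, from I. S. Sergeev's work on XOR circuits. In our setting that idea alone needs $K'=\Omega(\log N)$, which misses the range of result (i).

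## 5 The Original Algorithm

The original algorithm splits the input into $B$ buckets of length $n=N/B$. Each bucket keeps a sorted list of $K'$ values with their indices. An arriving element is tested against the last entry, at a cost of three instructions. It then passes through $K'-1$ conditional swaps, at five instructions each. We call this an *insertion*.

This stage is $K'$-safe with $M=BK'$, because each of the $K'$ largest keys is among the top $K'$ of its bucket. Any program with the same outputs has the same recall and is also $K'$-safe, even if it shares work between buckets.

## 6 Method

### 6.1 Algorithm

A *layout* is a $d$-uniform hypergraph whose $R$ edges are *rows* and whose $V$ vertices are *buffers*. We require every nonempty set of at most $K'$ rows to cover some buffer exactly once. For $d=2$, any graph of girth greater than $K'$ qualifies.

Each row or buffer holds $G$ consecutive keys and the index of the first. Buffers start at $-\infty$, and the input is padded with $-\infty$. In each round, the $V$ buffers and $R-V$ new groups of keys form the $R$ rows.

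**Step 1: Flag rows.** Compute each row's maximum. Use insertions to flag the $K'$ rows with the largest maxima.

**Step 2: Assign buffers.** Make $K'$ passes. In each pass, every unassigned flagged row looks for an incident buffer that meets no other unassigned flagged row, and claims one if it can.

**Step 3: Copy.** For each buffer, start from $-\infty$ and run a chain of selects over its incident rows, keeping the row that claimed it.

**Step 4: Finish.** After the last round, insert the buffered keys into one list of length $K'$.

### 6.2 Analysis

**Theorem 1.** *Fix $\varepsilon>0$. For all $K'\le n$, the top $K'$ of $n$ keys, sorted and with their indices, can be computed with either*

*(a) $(4+\varepsilon)n+2^{O_\varepsilon(K')}$ instructions and width $2^{O_\varepsilon(K')}$; or*

*(b) $(5+\varepsilon)n+O_\varepsilon(K'^3)$ instructions and width $O_\varepsilon(K'^2)$.*

*These counts include auxiliary instructions. If max is available as a single instruction, both leading constants drop by one.*

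**Theorem 2.** *Fix $\varepsilon>0$. For all large $N$ and all $K\le N/\log^7N$, exact Top-$K$ can be computed with at most $(1+\varepsilon)N$ compares and $(3+\varepsilon)N$ selects, if auxiliary instructions are unrestricted.*

**Theorem 3.** *Every $1$-safe program with $N$ inputs and $M$ outputs has at least $N-M$ compares. Moreover, for all $a\ge1$ and $0<\delta<1$ there is a constant $C$ with the following property. If a $K'$-safe program has at most $aN$ compares and width at most $S$, where $S\ge2$ and $K'\ge C\sqrt{\log S}$, then it has at least*

$$(3-\delta)N-3M$$

*selects. Both bounds allow each mask to be an arbitrary function of earlier comparison outcomes.*

**Remark.** The limit on compares cannot be removed. After comparing all pairs, a program can flag rows without computing their maxima. For $K'=o(\log N)$ it then needs only $(2+o(1))N$ selects.

The proofs are in the appendix.

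## 7 Results and Discussion

### 7.1 The optimal instruction count

**Corollary 4.**

*(a) If $K=\omega(\sqrt{\log N})$ and $K\le N/\log^7N$, the minimum number of key instructions for exact Top-$K$ is $(4+o(1))N$.*

*(b) If $K=\omega(\sqrt{\log N})$ and $K=o(\log N)$, the minimum total number of instructions for exact Top-$K$ with indices is $(4+o(1))N$. If max and min are single instructions, it is $(3+o(1))N$.*

*(c) For each $\varepsilon>0$ there is $c>0$ such that the following holds for every sufficiently large fixed $K'$ and all large $n$. Among programs of width at most $2^{cK'^2}$, the minimum total cost per element of finding the top $K'$ of $n$ keys lies in $[4-\varepsilon,4+\varepsilon]$.*

*Proof.* A program with at most $4N$ key instructions satisfies the size hypotheses of Theorem 3 with $a=4$ and $S=5N$. Combine this with Theorems 1(a) and 2, letting $\delta$ and $\varepsilon$ be arbitrarily small. For the second part of (b), rewrite each max or min as a compare and a select, and note that each original instruction yields at most one of each. For (c), apply Theorem 3 with $S=2^{cK'^2}$ and $c=C^{-2}$. The width in Theorem 1(a) is below this when $K'$ is large. ∎

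### 7.2 Consequences for the first stage

When $K'=o(\log n)$, Theorem 1(a) replaces $5K'-2$ by $4+o(1)$ and leaves the output unchanged. The recall formula of Samaga et al. therefore still holds exactly. On sufficiently long buckets, and with enough working storage, the cost per element need not grow with $K'$.

Conversely, when $K'\ge C\sqrt{\log S}$, any program of width $S$ with the original outputs needs at least $4-\delta-4K'/n$ key instructions per element. To go lower, a kernel must give up safety or use other operations, such as gathers, branches or arithmetic on keys.

## 8 Conclusion

For branch-free compare-and-select programs, exact Top-$K$ costs asymptotically one compare and three selects per key throughout $\sqrt{\log N}\ll K\le N/\log^7N$. When $K\ll\log N$, indices and control add only a lower-order term.

**Limitations and Future Work.** The additive term and the storage in Theorem 1(a) are exponential in $K'$, and we claim no speedup at current bucket lengths. Theorem 2 does not bound its mask logic. Theorem 3 concerns worst-case safety rather than expected recall. Its constant $C$ is large, so its bound on selects says nothing about values such as $K'=4$. Whether four instructions are necessary for a fixed $K'$ with unrestricted width remains open.

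## A Appendix

### A.1 An expanding layout

The following lemma is standard.

**Lemma 1.** *For each $g\ge2$ there is $\alpha>0$ such that, for every multiple $R$ of $g$, some 3-partite 3-uniform hypergraph with $R$ edges and all degrees $g$ has the following property. Every set of $s\le\alpha R$ edges covers at least $7s/4$ vertices.*

*Proof.* Take three independent random partitions of the edges into groups of size $g$, and let the groups be the vertices. Let $\alpha\le1/(2g)$. Fix $s\le\alpha R$ edges and reveal their $3s$ groups in turn. Each repeats an earlier group with conditional probability at most $2sg/R$. Covering fewer than $7s/4$ vertices requires more than $5s/4$ repeats. So some set of size $s$ fails with probability at most

$$\left(\frac{eR}{s}\right)^s2^{3s}\left(\frac{2sg}{R}\right)^{5s/4}=\left(8e(2g)^{5/4}(s/R)^{1/4}\right)^s.$$

For small $\alpha$ this is at most $3^{-s}$, and $\sum_{s\ge1}3^{-s}<1$. ∎

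### A.2 Proof of Theorem 1

Fix a small $\theta>0$. We choose a layout with $V\le\theta R$.

For (a), we use the theorem of Erdős and Sachs (1963): for $\Delta,\gamma\ge3$ there is a $\Delta$-regular graph with girth at least $\gamma$ and at most $4\Delta^\gamma$ vertices. Taking $\Delta=\lceil2/\theta\rceil$ and $\gamma=K'+2$ gives $d=2$ and $R=2^{O_\theta(K')}$.

For (b), use Lemma 1 with $g=\lceil3/\theta\rceil$ and $K'/\alpha\le R=O_\theta(K')$. A set of $s\le K'$ rows has $3s$ incidences with at least $7s/4$ buffers, so it covers some buffer exactly once.

Each pass of Step 2 assigns at least one row while any remain. A claimed buffer meets no other unassigned flagged row, so it is never claimed again. Every key in an unflagged row is smaller than $K'$ row maxima. Hence the buffers always contain the $K'$ largest keys read so far, without repetition.

Put $G=\lceil K'/\theta\rceil$. In one round the maxima cost at most $2RG$, or $RG$ with a max instruction. Copying costs $dR(G+1)$. Flagging and assignment cost $O(K'R)$, with an absolute constant. A round therefore costs $(2+d+O(\theta))RG$, and every round but the last consumes at least $(1-\theta)RG$ new keys. The last round and Step 4 cost $O(K'RG)$. The width is $O(RG)$. Taking $\theta$ small proves both parts. ∎

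### A.3 Proof of Theorem 2

Fix a large $g$. We first reduce $R$ rows of $G$ keys to $3R/g$ rows that contain the top $K$, assuming that $K/R$ is at most a small constant depending on $g$. Padding with $-\infty$ is allowed.

Identify the rows with the edges of Lemma 1. Call the vertices of the first part *hubs*. The hubs partition the rows. Divide the hubs into $\Lambda=O_g(1)$ *layers*, by greedy coloring, so that no connected set of at most three rows covers two hubs of one layer. Then

$$\text{a connected set of }s\text{ rows covers at most }\lceil s/2\rceil\text{ hubs of any layer.}\tag{1}$$

This is clear for $s=1$. For $s\ge2$, choose for each such hub a row of the set containing it, and a second row of the set meeting the first. These pairs are disjoint by the choice of layers.

**The instructions.** Evaluate the hubs layer by layer. In each of the $G$ positions, a hub runs a chain of $g-1$ compares and $g-1$ selects over its rows. The masks either follow the compares, giving position-wise maxima, or are overridden to pass one assigned row. We then compute the maximum of the $G$ resulting words. After each layer we sort these maxima with Batcher's (1968) network.

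At the end, each non-hub vertex copies its assigned row using $gG$ selects. Every vertex outputs its assigned row, or $-\infty$ if it has none. For a hub this takes $G$ more selects. The totals are

$$RG+O(R\log^2R)\text{ compares},\qquad(3+1/g)RG+O(R\log^2R)\text{ selects}.\tag{2}$$

**The masks.** A row is *open* until it is assigned or discarded. All vertices start *free*. We maintain a set $U$, initially empty, that contains every non-free vertex of every open row. We also maintain the following invariant between layers:

$$\text{every set }X\text{ of at most }\alpha R/2\text{ open rows covers at least }3|X|/2\text{ free vertices.}\tag{3}$$

In a layer, each free hub computes the maximum of its rows and ceases to be free. Add to $U$ the $K$ of these hubs with the largest maxima, or all of them if there are fewer. Discard the open rows at the others, since these rows contain none of the top $K$.

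By (1) and (3), a connected set of $s\le\alpha R/2$ open rows still covers at least $\lceil3s/2\rceil-\lceil s/2\rceil=s$ free vertices. Summing over components gives Hall's condition for all sets of at most $\alpha R/2$ open rows.

Let $X^*$ be a largest set of at most $\alpha R$ open rows that covers at most $3|X^*|/2$ free vertices. It may be empty. Lemma 1 gives $7|X^*|/4-|U|\le3|X^*|/2$, so $|X^*|\le4|U|$. We check below that this is at most $\alpha R/2$.

Assign the rows of $X^*$ to distinct incident free vertices by Hall's theorem. A free hub has not yet been evaluated, so it can honor its assignment. Make all free vertices covered by $X^*$ non-free and add them to $U$. This restores (3), since a violating set could be added to $X^*$.

Each layer increases $|U|$ to at most $7(|U|+K)$, so $|U|\le8^\Lambda K$ throughout. For $K/R$ small enough, $4g|U|\le\alpha R/2$, as required. After the last layer, every open row has its hub in $U$. So at most $g|U|$ rows are open, and (3) lets us assign them too. All these decisions depend only on earlier comparison outcomes.

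**Iteration.** Take $G=\lceil\log^3N\rceil$. Apply the reduction while $R\ge N/\log^6N$, padding $R$ to a multiple of $g$ each time. Then $K/R\le1/\log N$ in every application, and each application shrinks $R$ by a factor of at least $g/4$. Sort the remaining $O(N/\log^3N)$ keys with $o(N)$ instructions. By (2), the totals are $(1+O(1/g)+o(1))N$ compares and $(3+O(1/g)+o(1))N$ selects. ∎

### A.4 Short bicycles with local conflicts

Graphs in the rest of the paper may have loops and parallel edges. A *bicycle* is a connected graph with minimum degree at least two and one more edge than vertices. It satisfies $\sum_v(\deg v-2)=2$, has maximum degree at most four, and has at most two loops. The distance between two edges is the distance between their nearest endpoints.

**Lemma 2.** *For $\beta>0$ and $D\ge1$ there is $w$ with the following property. Let a graph have $\nu\ge1$ vertices and at least $(1+\beta)\nu$ edges. Suppose that some pairs of edges conflict, each edge with at most $D$ others. Then the graph contains a bicycle with at most $w\log(2\nu)$ edges in which any two conflicting edges are within distance $w$, measured in the bicycle.*

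*Proof.* Suppose a vertex set has a spanning tree of depth at most $i$ and spans more edges than vertices. Then it contains a bicycle with at most $4i+2$ edges: take two non-tree edges, join their endpoints to the root, and repeatedly delete leaves.

Pass to a minimal nonempty vertex set that spans at least $1+\beta$ times as many edges as vertices, and let $\nu$ now denote its size. By minimality, every vertex set $X$ meets at least $(1+\beta)|X|$ edges. All edges meeting a ball lie inside the next larger ball. So if there is no bicycle with at most $4i+2$ edges, every ball of radius $i$ has at least $(1+\beta)^i$ vertices. In particular:

$$\text{a graph with at least }(1+\beta)\nu\text{ edges on }\nu\text{ vertices has a bicycle with }O_\beta(\log2\nu)\text{ edges.}\tag{4}$$

Choose $r$ so large that $p=1/(4D(4r+1))$ satisfies $\beta p/2>2(1+\beta)^{-r}$. If some bicycle has at most $8r+2$ edges, we are done.

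Otherwise, choose a maximal set of *centers* at pairwise distance greater than $2r$. Their radius-$r$ balls are disjoint, so there are at most $\nu(1+\beta)^{-r}$ centers. Breadth-first search from the centers partitions the vertices into *cells*, each spanned by a tree of depth at most $2r$. No cell spans more edges than vertices, so at least $\beta\nu$ edges join different cells.

The *link* of such an edge $e$ consists of $e$ and the tree paths from its endpoints to their centers. It has at most $4r+1$ edges. Let $T(e)$ be the set of cells, other than the two joined by $e$, that contain an endpoint of an edge conflicting with an edge of this link. Then $|T(e)|\le1/(2p)$.

Choose each cell independently with probability $p$. Keep $e$ if its two cells are chosen and no cell of $T(e)$ is chosen. This has probability at least $p^2/2$. Therefore

$$\mathbb E[\#\text{kept edges}-2\,\#\text{chosen cells}]\ge\nu p\left(\beta p/2-2(1+\beta)^{-r}\right)>0.$$

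Fix an outcome where the difference is positive. By (4), the graph of chosen cells and kept edges has a bicycle with $O(\log2\nu)$ edges. Let $J$ be the union of their links. It meets each visited cell in a tree, so it is connected and has one more edge than vertices.

Suppose $f,f'\in J$ conflict, with $f$ in the link of $e$. The endpoints of $f'$ lie in chosen cells, and hence in the cells joined by $e$. So $f$ and $f'$ are within distance $6r+1$ in $J$. Repeatedly deleting leaves preserves distances among the remaining vertices and gives the required bicycle. ∎

### A.5 Proof of Theorem 3

Choose all keys from an interval that contains none of the program's constants, so that only their relative order matters. We name keys by their input positions. *Time $t$* means just after the $t$-th instruction.

We use the following observation, which holds by induction on the instructions.

**Lifting.** Let $U$ be a set of keys such that, whenever a member of $U$ loses a comparison to another key by time $t$, the winner is in $U$. Move $U$ above all other keys, preserving the order inside $U$ and outside it. Then no comparison outcome or mask changes up to time $t$.

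A key that never loses can be lifted alone, so it must be an output. Each compare has at most one loser. This proves the bound of $N-M$ compares.

Now suppose that the program has $m<(3-\delta)N-3M$ selects. Put $\eta=\delta/54$ and $h=\lceil1/\eta\rceil$. All implied constants below depend only on $a$ and $\delta$. We may assume $K'\ge3$.

#### Step 1: Cut the wiring into bounded trees

The *nodes* are the inputs and the selects. A *wire* runs to each select from each of its non-constant data operands. In a run, each node *holds* one key or constant.

Call a select *idle* if it is not an output and has no wire to a remaining select. While there are more than $\eta N$ idle selects, delete them all. This takes fewer than $3/\eta$ rounds. Deleted selects have no path to an output, but they may feed compares.

A compare *watches* a remaining node if that node is one of its operands, or reaches an operand through deleted selects only. Each compare watches at most $2^{1+3/\eta}$ nodes. A key can enter a compare only if a watched node holds it.

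From now on, nodes are the remaining nodes, and $r(v)$ is the number of wires from $v$ to remaining selects. Form a set $Q$ from:

1. The at most $M$ output nodes and the at most $\eta N$ idle selects.
2. The nodes watched by more than $a2^{1+3/\eta}/\eta$ compares. There are at most $\eta N$.
3. The nodes live at a segment boundary, where the program is split into *segments* after every $\lceil S/\eta\rceil$ selects. There are at most $\eta m\le3\eta N$.
4. A height class. The *height* of a node with $r=1$ is the number of wires followed to reach a node with $r\ne1$. Take the least populated residue class of heights modulo $h$. It has at most $4\eta N$ nodes.

Thus $|Q|\le M+\delta N/6$.

A *root* is a node that lies in $Q$ or has $r\ge2$. Every other node has $r=1$, since each input must be able to reach an output. Following wires from $v$ leads to a first root $\rho(v)$ within $h$ steps, with $\rho(v)=v$ if $v$ is a root. The nodes with a given root form a tree with at most $2^{h+1}$ nodes.

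If an input $x$ is among the top $K'$, then $\rho(x)$ must hold $x$. So distinct inputs have distinct roots. Call these $N$ roots *loaded*.

#### Step 2: Build a graph with more edges than vertices

Let $u$ be the number of unloaded roots. Let $e$ be the number of loaded roots outside $Q$ with $r=2$. Each select receives at most two wires, so $\sum_v(r(v)-1)\le m-N$.

In this sum, loaded roots outside $Q$ contribute at least $2(N-q_1)-e$, where $q_1$ counts the loaded roots in $Q$. Unloaded roots outside $Q$ contribute at least $u-(|Q|-q_1)$. Nodes in $Q$ contribute at least $-|Q|$. Hence

$$e-u\ge3N-m-3|Q|>\delta N/2.\tag{5}$$

Define a graph $H$ on the unloaded roots, all of which are selects. For each input $x$ whose root is counted by $e$, let $v_1,v_2$ be the selects receiving the two wires from $\rho(x)$. If $\rho(v_i)=\rho(x')$ for an input $x'$, call $x'$ a *blocker* of $x$.

The roots $\rho(v_1)$ and $\rho(v_2)$ cannot both be loaded. If they were, placing $x$ and its blockers on top would leave $x$ with no route to an output. Make $x$ an edge of $H$ whose endpoints are the unloaded roots among $\rho(v_1),\rho(v_2)$. It is a loop if there is only one. Only loops have blockers, and each has at most one.

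The *footprint* $F(x)$ consists of the path from $x$ to $\rho(x)$, together with the paths from each $v_i$ up to but excluding $\rho(v_i)$. It avoids $Q$ and has $O(1)$ nodes. Each node lies in $O(1)$ footprints, because each tree receives $O(1)$ wires.

Two edges *conflict* if some compare watches both footprints. For a constant $D$, each footprint is watched by at most $D$ compares, and each edge has at most $D$ conflicts.

Say that $x$ has *escaped* once an endpoint of its edge has been evaluated and holds $x$. The wiring gives the following property.

**(L)** Suppose the blocker of $x$, if any, is among the top $K'$. Until $x$ escapes, only nodes of $F(x)$ hold it. In particular, it is not an output, and every compare involving it watches $F(x)$.

By item 3, both endpoints of an edge lie in one segment. So each component of $H$ has at most $\lceil S/\eta\rceil$ vertices. By (5) and $u<e\le N$, some component has at least $1+\delta/2$ times as many edges as vertices. Lemma 2 gives a bicycle $\mathcal B$ with $\ell=O(\log S)$ edges, in which conflicting edges are within constant distance. From now on, all edges and conflicts are within $\mathcal B$.

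#### Step 3: Choose $O(\sqrt\ell)$ keys to place on top

At time $t$, group together edges that share an unevaluated endpoint. The resulting connected classes are the *pieces*. They do not depend on the input, and they can only split as $t$ increases.

The *rim* of a piece consists of its edges that have an evaluated endpoint or conflict with an edge outside the piece. We claim that every rim has $O(1)$ edges.

Replace each incidence between the piece and an evaluated vertex by a separate leaf. The result is connected, so its sum of $\deg-2$ is at least $-2$. Its unevaluated vertices have the same degrees as in $\mathcal B$ and contribute at most $2$. So there are at most four leaves. Any path from the piece to an outside edge passes through one of these at most four evaluated vertices. Every rim edge is therefore within constant distance of one of them, which proves the claim.

An *event* is a pair consisting of an edge and an instruction that either evaluates one of its endpoints or is a compare watching its footprint. Each edge has at most $D+2$ events. Each instruction belongs to at most $D+4$ events.

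Put $k=\lceil\sqrt\ell\rceil\ge2$, and call a piece *long* if it has at least $k$ edges. Define a tree of *states* $(A,t)$, where $A$ is a piece at time $t$, starting from $(\mathcal B,0)$. A state that is not long has no children. For a long state, let $t'$ be the first time by which the edges of $A$ have had at least $k$ events after $t$. This time exists, since every edge of $A$ has an unevaluated endpoint. The children are the pieces inside $A$ at time $t'$.

Different long states use disjoint sets of events, so there are at most $(D+2)\ell/k$ long states. Let $P$ consist of the rims of all long states and the at most two blockers of edges of $\mathcal B$. Then $|P|=O(\sqrt\ell)$, and the definition of a rim gives two facts.

**(P1)** If $(A,t)$ is a long state, no edge of $A\setminus P$ has an endpoint evaluated by time $t$.

**(P2)** Two conflicting edges outside $P$ belong to exactly the same long states.

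Properly color the conflict graph with $D+1$ colors. Fix a *reference order* on the edges that sorts them by color. For a set $X$ of edges, let $X^\uparrow\supseteq X$ be the set reachable from $X$ along conflict paths that increase in this order. Such paths have at most $D$ steps, so $|X^\uparrow|=O(|X|)$.

#### Step 4: Follow a piece with too few exits

In a given run, the *surplus* of a state $(A,t)$ is the number of unescaped edges of $A$ minus the number of unevaluated vertices incident with $A$, both at time $t$. The initial surplus is 1.

Evaluating a vertex lets at most one edge escape. So the surpluses of a long state's children sum to at least its own.

We construct a path of long states $(A_0,t_0)=(\mathcal B,0),(A_1,t_1),\dots$. Let $t_{i+1}$ be the time of the children of $(A_i,t_i)$, and let $L_i$ be the union of its long children. Given the path up to $A_j$, the *level* of an edge is the number of sets containing it in the chain

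$$A_0\supseteq L_0\supseteq A_1\supseteq L_1\supseteq\dots\supseteq A_j\supseteq L_j.$$

Define the input $I_j$ as follows. The keys of $P$ are on top, in a fixed order. Next come the other keys of $\mathcal B$, with higher levels larger and ties broken by the reference order. All remaining keys are at the bottom, in a fixed order. For large $C$ we have $|P|\le K'$, so (L) applies.

Suppose $(A_j,t_j)$ has positive surplus on $I_j$. Then some child has positive surplus on $I_j$. If this child is long, call it $A_{j+1}$.

We claim that the runs on $I_j$ and $I_{j+1}$ agree up to time $t_{j+1}$. The two orders differ only on pairs within $L_j\setminus P$. By (P1), these keys have not escaped by $t_{j+1}$. By (L), two of them can be compared by then only if they conflict. By (P2), conflicting keys have equal levels in $I_j$ and also in $I_{j+1}$, so both inputs place them in reference order. This proves the claim.

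Thus $(A_{j+1},t_{j+1})$ has positive surplus on $I_{j+1}$, and we continue. The tree is finite. So for some $j$, the state $(A_j,t_j)$ has a child $(Z,t_{j+1})$ with $|Z|<k$ and positive surplus on $I_j$.

#### Step 5: Lift the piece into the top $K'$

Let $W$ be the set of edges of $A_j$ with an event in $(t_j,t_{j+1}]$. Then $|W|\le k+D+4$. Put

$$U=P\cup\left(A_j\cap(Z\cup W)^\uparrow\right).$$

We have $|U|=O(\sqrt\ell)=O(\sqrt{\log S})$, so $|U|\le K'$ for large $C$.

We check that $U$ can be lifted in the run on $I_j$ at time $t_{j+1}$. Suppose $x\in U$ loses to $y$ by then. If $y\in P\cup W$, then $y\in U$. So assume $y\notin P\cup W$.

Since $P$ is on top, $x\notin P$, and so $x\in A_j$. The level of $y$ is at least that of $x$, so $y\in A_j$ too. By (P1) and $y\notin W$, no endpoint of $y$ is evaluated by $t_{j+1}$. By (L), the comparison watches $F(y)$, so it is an event of $y$. Since $y\notin W$, it occurs by time $t_j$.

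At that time $x$ has not escaped either, by (P1). So $x$ and $y$ conflict. By (P2) they have equal levels, so $y$ follows $x$ in the reference order. Hence $y\in(Z\cup W)^\uparrow$, and $y\in U$.

Now lift $U$. The run is unchanged up to $t_{j+1}$, and all keys of $Z$ and all blockers are among the top $K'$. By safety and (L), each edge of $Z$ that is unescaped at $t_{j+1}$ must later be held by an endpoint that is unevaluated at $t_{j+1}$. Each endpoint holds only one key. Since $Z$ has positive surplus, there are too few such endpoints. This contradiction proves $m\ge(3-\delta)N-3M$. ∎
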